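# The exact trade-off between gradients and matrix multiplications in constrained strongly convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-order methods for constrained problems spend two resources: gradient evaluations and multiplications by the constraint matrix. We determine the best worst-case error attainable with $N$ gradients and $K$ multiplications when a deterministic method may interleave them in any adaptive order. The answer is tight up to a factor that stays bounded as $N$ grows with $K/N$ fixed. For quadratic objectives, it covers all condition numbers and all ratios $K/N$. For general smooth strongly convex objectives with condition number at least four, it covers all ratios outside one open interval between consecutive integers. The lower bound uses only equality constraints, while the matching algorithm also handles arbitrary convex constraints with a full-row-rank matrix. Its rate is strictly better than that of the Interpolated Gradient Method for all parameter values.

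## 1. Introduction

The best linear rates of gradient-based methods are known exactly for unconstrained problems with condition number $\kappa_f$. For quadratics, the optimal rate is the heavy-ball rate $(\sqrt{\kappa_f}-1)/(\sqrt{\kappa_f}+1)$, which can also be derived from robust control [3]. For general smooth strongly convex functions, it is the triple momentum rate $1-1/\sqrt{\kappa_f}$ [4, 5].

Constraints bring a second oracle, and with it the question of how to alternate between the two. A design usually fixes this schedule in advance, as a single loop or as an inner loop of prescribed length. The resulting rate describes that schedule. A fundamental trade-off must account for all schedules, including those chosen in response to the data.

We study this trade-off for
$$
\operatorname*{minimize}_x\quad f(x)+g(Ex),\qquad E\in\mathbb R^{d\times n}. \tag{1}
$$
Here $f$ is $m$-strongly convex with an $L$-Lipschitz gradient, and $g$ is closed, proper and convex. The nonzero eigenvalues of $E^\top E$ lie in $[\underline\sigma,\bar\sigma]$. We write $\kappa_f=L/m>1$ and $\kappa_E=\bar\sigma/\underline\sigma>1$, and we assume that
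$$
\operatorname{prox}_{tg^*}(\operatorname{ran}E)\subseteq\operatorname{ran}E\quad\text{for all }t>0. \tag{2}
$$
Condition (2) holds for every feasible equality constraint $Ex=q$, whatever the rank of $E$. When $E$ has full row rank it holds for every $g$, which allows inequality constraints, conic constraints and nonsmooth penalties. A *multiplication* means one product with $E$ and one with $E^\top$.

**Existing algorithms:** For equality constraints, Ozaslan, Georgiou and Jovanović [1] used Nevanlinna–Pick interpolation to obtain the Interpolated Gradient Method (I-GM); see also [2]. With $2\ell$ multiplications per gradient, its rate is
$$
\rho_{\rm I\text{-}GM}=\max\Big\{\frac{\kappa_f-1}{\kappa_f+1},\ \Big(1-\frac1{\kappa_E}\Big)^{\ell}\Big\}. \tag{3}
$$
Salim et al. [7], using Chebyshev inner loops as in [6], need $O(\sqrt{\kappa_f}\log\frac1\epsilon)$ gradients and $O(\sqrt{\kappa_f\kappa_E}\log\frac1\epsilon)$ multiplications, and both orders are optimal. Chen and Wei [11] give another method with linear inner solvers.

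General $g$ is treated in [8, 9, 10]. In particular, Li and Grigas [9] attain the order $\sqrt{\kappa_f\kappa_E}$ with one gradient per single-loop iteration. For $E=I$, Upadhyaya et al. [12] attain the triple momentum rate. For general $E$, these works leave at least a constant-factor gap in the exponent, which is an exponentially growing gap in the error.

**Our contribution** is to determine that exponent over all deterministic schedules. For integers $\ell\ge0$, put
$$
\lambda_\ell=\frac{(\sqrt{\kappa_E}+1)^\ell-(\sqrt{\kappa_E}-1)^\ell}{(\sqrt{\kappa_E}+1)^\ell+(\sqrt{\kappa_E}-1)^\ell},
\qquad
\rho_\ell=\frac{\sqrt{\kappa_f}-\lambda_\ell}{\sqrt{\kappa_f}+\lambda_\ell}. \tag{4}
$$

- We construct a method for (1) that uses one gradient and $\ell$ multiplications per iteration. Its rate is $\rho_\ell$ for quadratic $f$ and $\max\{\rho_\ell,\,1-\kappa_f^{-1/2},\,1-\lambda_\ell\}$ for general $f$ (Theorem 1). This is strictly smaller than (3), with half as many multiplications.
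- Every deterministic method can be forced to have error at least a constant times $\prod_i\rho_{\ell_i}$. Here $\ell_i$ is the number of multiplications it chooses to make after its $i$th gradient (Theorem 2).
- Together, these results give the minimax error as a function of the two budgets (Theorem 3). They also give the least total cost, for which the best inner-loop length grows like $\kappa_E^{1/3}$ (Corollary 4).

The construction builds on several known ideas: the Peaceman–Rachford contraction [13], the lifting of linearized splittings [14], and the weighted off-by-one inequality of [15]. The lower bound uses the resisting oracle of [16]. Adversaries that adapt to the order of oracle calls appear for finite sums in [17].

## 2. Algorithm synthesis and its limits

We state the specifications (Sec. 2.1), choose a form for the algorithm (Sec. 2.2), and turn the specifications into algebraic conditions (Sec. 2.3). These yield an algorithm (Sec. 2.4), which we compare with all other schedules (Sec. 2.5).

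Divide the objective by $\sqrt{mL}$, and divide $E$ by $(\underline\sigma\bar\sigma)^{1/4}$ while rescaling the argument of $g$. This preserves (2) and the solution. We may therefore assume
$$
m=1/L=\tanh\nu=\kappa_f^{-1/2},\qquad \underline\sigma=1/\bar\sigma=\tanh\omega=\kappa_E^{-1/2}.
$$
With $\theta=e^{-2\nu}=\frac{1-m}{1+m}$ and $\tau=e^{-2\omega}$, definition (4) becomes
$$
\lambda_\ell=\tanh\ell\omega,\qquad
\rho_\ell=\frac{1-m\lambda_\ell}{1+m\lambda_\ell}
=\frac{\cosh(\nu-\ell\omega)}{\cosh(\nu+\ell\omega)}
=\frac{\theta+\tau^\ell}{1+\theta\tau^\ell}. \tag{5}
$$
We write $\lambda$ and $\rho$ when $\ell\ge1$ is fixed.

### 2.1 Design specifications

**Explicitness:** A method knows $g$ and the four bounds $m,L,\underline\sigma,\bar\sigma$. It accesses $f$ through gradient calls, which return $f(x)$ and $\nabla f(x)$. It accesses $E$ through products with $E$ and $E^\top$. Its choice of oracle, its queries and its output $\hat x$ may be arbitrary deterministic functions of earlier answers.

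**Optimality:** The target is a pair $(x^\star,y^\star)$ with
$$
\nabla f(x^\star)+E^\top y^\star=0,\qquad Ex^\star\in\partial g^*(y^\star),\qquad y^\star\in\operatorname{ran}E. \tag{6}
$$
Such a pair exists. Indeed, $y\mapsto f^*(-E^\top y)$ is smooth and strongly convex on $\operatorname{ran}E$. By (2), the map $y\mapsto\operatorname{prox}_{tg^*}(y+tE\nabla f^*(-E^\top y))$ is therefore a contraction of $\operatorname{ran}E$ for small $t$. Its fixed point satisfies (6) with $x^\star=\nabla f^*(-E^\top y^\star)$.

**Worst-case error:** Let
$$
R(x,y)^2=\|x-x^\star\|^2+\|E^\top(y-y^\star)\|^2 .
$$
Let $\mathcal F$ be the class of problems (1)–(2), in all dimensions, and let $\mathcal Q$ be the subclass with quadratic $f$. For either class $\mathcal C$, define
$$
\mathcal E_{\mathcal C}(N,K)=\inf_{\rm methods}\ \sup_{\text{problems in }\mathcal C,\ R(0,0)\le1}\|\hat x-x^\star\|.
$$
The infimum is over methods that make at most $N$ gradient calls and at most $K$ products with each of $E$ and $E^\top$.

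### 2.2 Algorithm representation

**Spectral splitting:** Let $M=EE^\top$ and
$$
P_-=\cosh^2\!\omega\,(M-\underline\sigma I),\qquad P_+=\sinh^2\!\omega\,(\bar\sigma I-M).
$$
Both matrices are positive semidefinite on $\operatorname{ran}E$, and $P_-+P_+=M$. For $j=0,\dots,\ell$, set
$$
\beta_j=\tanh\big(\nu+(\ell-2j)\omega\big),\qquad \gamma_j=\operatorname{sech}\big(\nu+(\ell-2j)\omega\big).
$$
Then $\beta_j^2+\gamma_j^2=1$ and
$$
\beta_0=\frac{m+\lambda}{1+m\lambda},\qquad \beta_\ell=\frac{m-\lambda}{1-m\lambda},\qquad \gamma_0=\rho\gamma_\ell. \tag{7}
$$
Put $\mu_j=\beta_{j-1}-\beta_j>0$ and $\gamma_j^\pm=\gamma_j\pm\gamma_{j-1}$. The algorithm has states $\zeta\in\mathbb R^n$ and $a,b\in\operatorname{ran}E$. Its $j$th *constraint step* is
$$
\begin{aligned}
w&=E\zeta+\big(\gamma_j^+P_+b-\gamma_j^-P_-a\big)/\mu_j,\qquad y=\operatorname{prox}_{g^*}(w),\\
(\zeta,a,b)&\leftarrow\big(\zeta-\mu_jE^\top y,\ \ a+\gamma_j^-y,\ \ \gamma_j^+y-b\big).
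\end{aligned} \tag{8}
$$
By (2), $y$, $a$ and $b$ stay in $\operatorname{ran}E$. For the constraint $Ex=q$, the proximal step is simply $y=w-q$. If $E^\top a$ and $E^\top b$ are updated alongside $a$ and $b$, step (8) costs one multiplication.

**Loop transformation:** Define
$$
U(x)=x-m\nabla f(x),\qquad Y(x)=\nabla f(x)-mx,
$$
so that $U(x)+mY(x)=(1-m^2)x$. Superscripts $k$ and $\star$ denote values at $x^k$ and $x^\star$. For a parameter $\eta>0$, let $c_1=m/\eta$ and $c_2=\lambda/\eta$, and define
$$
\bar U^k=U^k+\frac{U^{k+1}-U^k}{c_1},\qquad \bar Y^k=Y^k+\frac{Y^{k+1}-Y^k}{c_2}.
$$
The *gradient step* is
$$
\begin{aligned}
x^{k+1}&=x^k+\frac{c_1}{1-m^2}\big((1-m\lambda)\zeta-U^k-\lambda Y^k\big),\\
(\zeta,a,b)&\leftarrow\Big(\rho\zeta-\frac{2\lambda}{1+m\lambda}\bar Y^k,\ \ \rho a,\ \ \rho b\Big).
\end{aligned} \tag{9}
$$

### 2.3 Analytical characterization of design specifications

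**Explicitness as a matrix identity:** The coefficients are chosen so that
$$
\mu_j^2M+(\gamma_j^-)^2P_-+(\gamma_j^+)^2P_+=2\mu_jI. \tag{10}
$$
Because the right side does not involve $M$, an ordinary proximal step suffices in (8). To verify (10), use the addition formulas to get
$$
\mu_j=\gamma_{j-1}\gamma_j\sinh2\omega,\qquad
\mu_j^2+(\gamma_j^-)^2=4\gamma_{j-1}\gamma_j\sinh^2\!\omega .
$$
Also $(\gamma_j^+)^2-(\gamma_j^-)^2=4\gamma_{j-1}\gamma_j$. Hence the coefficient of $M$ on the left of (10) is zero, and that of $I$ is $4\gamma_{j-1}\gamma_j\sinh\omega\cosh\omega=2\mu_j$.

**Optimality as a periodic orbit:** Consider the reference states
$$
(\zeta_j^\star,a_j^\star,b_j^\star)=\big(x^\star+\beta_jE^\top y^\star,\ \gamma_jy^\star,\ \gamma_jy^\star\big).
$$
Let $\delta=\beta_{j-1}^2-\beta_j^2=\gamma_j^+\gamma_j^-$. Then
$$
2\mu_j\beta_{j-1}=\mu_j^2+\delta,\qquad \pm2\gamma_j^\pm\gamma_{j-1}=(\gamma_j^\pm)^2-\delta .
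$$
Together with (10) and $P_-+P_+=M$, this gives
$$
\mu_j\beta_{j-1}M+\gamma_{j-1}(\gamma_j^+P_+-\gamma_j^-P_-)=\mu_jI .
$$
Started from reference state $j-1$, step (8) therefore computes $w^\star=Ex^\star+y^\star$. By (6) it returns $y=y^\star$, and so it ends at reference state $j$.

Next, let $\zeta$ and $\zeta^+$ be the values before and after (9). Since $\lambda/c_2=m/c_1$,
$$
\bar U^k+\lambda\bar Y^k=(1-m\lambda)\zeta,\qquad \bar U^k-\lambda\bar Y^k=(1+m\lambda)\zeta^+. \tag{11}
$$
By (6) and (7), the same identities hold with $(U^\star,Y^\star,\zeta_\ell^\star,\zeta_0^\star)$ in place of $(\bar U^k,\bar Y^k,\zeta,\zeta^+)$.

**Linear convergence as dissipation:** Tildes denote deviations from the reference values. After $j$ constraint steps of iteration $k$, let
$$
S_j^k=\|\tilde\zeta\|^2+\langle\tilde a,P_-\tilde a\rangle+\langle\tilde b,P_+\tilde b\rangle\ \ge\ \|\tilde\zeta\|^2 .
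$$
Expanding the squares in (8) and applying (10) gives
$$
S_j^k-S_{j-1}^k=-2\mu_j\langle\tilde y,\tilde w-\tilde y\rangle\le0, \tag{12}
$$
because proximal maps are firmly nonexpansive. For the gradient step, (11) and $\gamma_0=\rho\gamma_\ell$ give
$$
S_0^{k+1}=\rho^2S_\ell^k-\frac{4\lambda}{(1+m\lambda)^2}\,\langle\bar U^k-U^\star,\bar Y^k-Y^\star\rangle. \tag{13}
$$
The next lemma, proved in Appendix A, controls the last term.

**Lemma.** *Assume one of the following:*

1. *$f$ is quadratic and $\eta=(m+\lambda)/2$;*
2. *$\eta=\max\{m,\lambda\}$ and $2\eta\le1+m\lambda$.*

*Then $|1-c_i|<\rho$ for $i=1,2$. Moreover, there is a function $\Gamma$ with $0\le\Gamma(x)\le\|x-x^\star\|^2/(4mc_1c_2)$ such that*
$$
\langle\bar U^k-U^\star,\bar Y^k-Y^\star\rangle\ge\Gamma(x^{k+1})-\rho^2\Gamma(x^k).
$$

### 2.4 Algorithm synthesis: Lossless Gradient Method (L-GM)

The name reflects the fact that (12) holds with equality for equality constraints.

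> **Algorithm 1: L-GM**
>
> **Data:** $x^0$, $y^0\in\operatorname{ran}E$, an integer $\ell\ge1$, and $\eta$.
>
> Set $\zeta=x^0+\beta_0E^\top y^0$ and $a=b=\gamma_0y^0$.
>
> **For** $k=0,1,2,\dots$
>
> 1. Apply (8) for $j=1,\dots,\ell$, and let $y^{k+1}$ be the last $y$.
> 2. Apply (9).

Given $E^\top y^0$, the pair $(x^N,y^N)$ costs $N$ gradients, $\ell N$ multiplications and $\ell N$ proximal steps.

On $\mathcal Q$, we take $\eta=(m+\lambda)/2$. On $\mathcal F$, we first widen one of the two spectral intervals if necessary:

- If $\lambda>1/(2-m)$, decrease $\omega$ until $\lambda=1/(2-m)$.
- If $m>1/(2-\lambda)$, decrease $\nu$ until $m=1/(2-\lambda)$.

We then compute all coefficients from the new values and take $\eta=\max\{m,\lambda\}$.

**Theorem 1.** *With these choices, there is a constant $C=C(\kappa_f,\kappa_E,\ell)$ such that, for all $k$,*
$$
R(x^k,y^k)\le C\rho_\ell^k\,R(x^0,y^0)\ \text{ on }\mathcal Q,\qquad
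R(x^k,y^k)\le C(\rho_\ell^+)^k\,R(x^0,y^0)\ \text{ on }\mathcal F .
$$
*Here, in terms of the original condition numbers,*
$$
\rho_\ell^+=\max\{\rho_\ell,\ 1-\kappa_f^{-1/2},\ 1-\lambda_\ell\}<\rho_{\rm I\text{-}GM}.
$$
*The third term of the maximum is redundant when $\kappa_f\ge4$.*

The proof is in Appendix A. Since $1-\rho_\ell^+\ge m\lambda$, the iteration complexity is
$$
O\Big(\max\big\{\sqrt{\kappa_f},\ \sqrt{\kappa_f\kappa_E}/\ell\big\}\log\tfrac1\epsilon\Big)\qquad(\epsilon\to0).
$$
For I-GM it is $O(\max\{\kappa_f,\kappa_E/\ell\}\log\frac1\epsilon)$.

### 2.5 From one schedule to all schedules

L-GM follows a periodic schedule. The next result, proved in Appendix B, limits what any schedule can achieve.

**Theorem 2.** *Consider a deterministic method that stops after at most $J$ oracle calls. There is a problem in $\mathcal Q$ with constraint $Ex=0$, dimensions $n=d=3J+3$ and $R(0,0)\le1$ on which*
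$$
\|\hat x-x^\star\|\ \ge\ \frac{\theta\sqrt{1-\theta^2}}{2}\,\prod_{i=1}^N\rho_{\ell_i}.
$$
*Here $N$ is the number of gradient calls made on this problem. The integer $\ell_i$ counts the products with $E^\top$ between the $i$th gradient call and the next one, or the end of the run.*

Let $r:[0,\infty)\to[0,\infty)$ be the function that is linear between consecutive integers and satisfies $r(\ell)=\log(1/\rho_\ell)$. Define
$$
\ell_c=\frac1{2\omega}\log\frac{3-m}{1-m}.
$$
This is the real value of $\ell$ at which $\rho_\ell$ equals the triple momentum rate $1-m$. For large condition numbers, $\ell_c\approx0.55\sqrt{\kappa_E}$.

Below, $\asymp$ means that the ratio of the two sides lies between positive constants depending only on $\kappa_f$, $\kappa_E$ and $\lceil K/N\rceil$.

**Theorem 3.** *Let $N\ge1$ and $K\ge0$ be integers.*

*(a) For all $\kappa_f,\kappa_E>1$,*
$$
\mathcal E_{\mathcal Q}(N,K)\asymp e^{-N\,r(K/N)} .
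$$

*(b) If $\kappa_f\ge4$ and $K/N\notin(\lfloor\ell_c\rfloor,\lceil\ell_c\rceil)$, then*
$$
\mathcal E_{\mathcal F}(N,K)\asymp\max\Big\{e^{-N\,r(K/N)},\ \big(1-\kappa_f^{-1/2}\big)^N\Big\}.
$$

*Both statements remain true when the classes are restricted to equality constraints.*

In these ranges, adaptive scheduling cannot improve the exponent, and general convex constraints are no harder than equalities. The theorem assumes fixed budgets, but Theorem 2 also covers methods that divide a total budget adaptively.

**Corollary 4.** *Suppose that a multiplication costs one unit and a gradient costs $p>0$ units. The least worst-case cost of guaranteeing $\|\hat x-x^\star\|\le\epsilon$ on $\mathcal Q$, when $R(0,0)\le1$, is*
$$
\Lambda\log\tfrac1\epsilon+O(1)\quad(\epsilon\to0),\qquad \Lambda=\min_{\ell\in\{1,2,\dots\}}\frac{p+\ell}{r(\ell)} .
$$
*As $\kappa_E\to\infty$ with $p$ and $\kappa_f$ fixed, the minimizers satisfy*
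$$
\ell\sim\Big(\frac{3p\,\kappa_E}{2(1-1/\kappa_f)}\Big)^{1/3}.
$$
*For $\kappa_f\ge4$ and sufficiently large $\kappa_E$, the same cost formula holds on $\mathcal F$.*

Theorem 3 and Corollary 4 are proved in Appendix C. We do not treat randomized methods. For nonquadratic $f$, Theorem 3 also leaves out $\kappa_f<4$ and the single interval excluded in (b), although Theorems 1 and 2 still apply there.

## Appendix A. Convergence of L-GM

### Proof of the Lemma

For a point $x$, write $e=x-x^\star$, $u=U(x)-U^\star$ and $v=Y(x)-Y^\star$. Primes refer to a second point $x'$. Then
$$
u+mv=(1-m^2)e,\qquad\text{so}\qquad 4m\langle u,v\rangle\le\|e\|^2. \tag{14}
$$
The function
$$
\varphi(x)=f(x)-f(x^\star)-\langle\nabla f(x^\star),e\rangle-\tfrac m2\|e\|^2
$$
is convex. Its gradient is $v$, which is Lipschitz with constant $L-m=(1-m^2)/m$. By [18, Thm. 2.1.5],
$$
\varphi(x')\ge\varphi(x)+\langle v,x'-x\rangle+\frac{m}{2(1-m^2)}\|v'-v\|^2 .
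$$
For $D(x)=(1-m^2)\varphi(x)-\frac m2\|v\|^2$, this reads
$$
D(x')\ge D(x)+\langle v,u'-u\rangle. \tag{15}
$$
Taking either point to be $x^\star$ gives $0\le D(x)\le\langle u,v\rangle$. The function $D^\sharp=\langle u,v\rangle-D$ therefore obeys the same bounds. Exchanging $x$ and $x'$ in (15) gives
$$
D^\sharp(x')\ge D^\sharp(x)+\langle u,v'-v\rangle. \tag{16}
$$

Now take $x=x^k$ and $x'=x^{k+1}$. The inner product in the Lemma equals $Z/(c_1c_2)$, where
$$
Z=\big\langle u'-(1-c_1)u,\ v'-(1-c_2)v\big\rangle .
$$

*Case 1.* Here $1-c_1=c_2-1=(\lambda-m)/(\lambda+m)$. Its absolute value is $(1-z)/(1+z)$ with $z=\min\{m,\lambda\}/\max\{m,\lambda\}>m\lambda$, so it is less than $\rho$.

If $H$ is the Hessian of $f$, then $u=(I-mH)e$ and $v=(H-mI)e$. Hence $\langle u',v\rangle=\langle u,v'\rangle$, and
$$
Z=\langle u',v'\rangle-(1-c_1)^2\langle u,v\rangle .
$$
Take $\Gamma=\langle u,v\rangle/(c_1c_2)$.

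*Case 2.* One of $c_1,c_2$ equals $1$. The other equals
$$
c=\frac{m\lambda}{\eta^2}\ge\frac{4m\lambda}{(1+m\lambda)^2}=1-\rho^2,
$$
so $0\le1-c\le\rho^2<\rho$. If $c_2=1$, then (15) gives
$$
Z=c\langle u',v'\rangle+(1-c)\langle u'-u,v'\rangle\ge D(x')-(1-c)D(x),
$$
and we take $\Gamma=D/c$. If $c_1=1$, the same argument with (16) applies to $\Gamma=D^\sharp/c$.

In both cases, the upper bound on $\Gamma$ follows from (14). ∎

### Proof of Theorem 1

*Contraction.* First assume one of the hypotheses of the Lemma, and set
$$
V_k=S_0^k+\frac{4\lambda}{(1+m\lambda)^2}\Gamma(x^k).
$$
By (12), (13) and the Lemma, $V_{k+1}\le\rho^2V_k$. Write $R_0=R(x^0,y^0)$. The initialization gives
$$
S_0^0=\|x^0-x^\star+\beta_0E^\top(y^0-y^\star)\|^2+\gamma_0^2\|E^\top(y^0-y^\star)\|^2\le2R_0^2 .
$$
With the bound on $\Gamma$, this yields $V_0\le(2+\eta^2/m^2)R_0^2\le3R_0^2/m^2$.

*Primal error.* Just before step (9), we have $\|\tilde\zeta\|\le\rho^k\sqrt{V_0}$. Just after it, we have $\|\tilde\zeta\|\le\rho^{k+1}\sqrt{V_0}$. Adding and subtracting the identities (11) gives
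$$
\max\big\{\|\bar U^k-U^\star\|,\ \lambda\|\bar Y^k-Y^\star\|\big\}\le2\rho^{k+1}\sqrt{V_0}.
$$
By definition, $U^{k+1}=(1-c_1)U^k+c_1\bar U^k$, and likewise for $Y$ with $c_2$. Put $B_i=c_i/(1-|1-c_i|/\rho)$. Summing geometric series gives
$$
\begin{aligned}
\|U^k-U^\star\|&\le\rho^k\big(\|U^0-U^\star\|+2B_1\sqrt{V_0}\big),\\
\|Y^k-Y^\star\|&\le\rho^k\big(\|Y^0-Y^\star\|+2B_2\sqrt{V_0}/\lambda\big).
\end{aligned}
$$
Since $\langle u,v\rangle\ge0$, identity (14) shows that $\|u\|$ and $m\|v\|$ are at most $(1-m^2)\|e\|$. Applying (14) once more,
$$
\|x^k-x^\star\|\le\Big(2+\frac{2\sqrt3}{1-m^2}\Big(\frac{B_1}{m}+\frac{B_2}{\lambda}\Big)\Big)\rho^kR_0 .
$$

*Dual error.* The last constraint step changes $\tilde\zeta$ by $-\mu_\ell E^\top(y^{k+1}-y^\star)$. Hence $\|E^\top(y^{k+1}-y^\star)\|\le2\rho^k\sqrt{V_0}/\mu_\ell$. This proves the theorem on $\mathcal Q$.

*Widening on $\mathcal F$.* By (5),
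$$
\rho\ge1-m\iff\lambda\le\frac1{2-m},\qquad \rho\ge1-\lambda\iff m\le\frac1{2-\lambda}.
$$
Together, these two conditions say that $2\max\{m,\lambda\}\le1+m\lambda$. If both hold, the Lemma applies and $\rho=\rho_\ell^+$.

If the first fails, then $\lambda>1/(2-m)\ge m$, so the second holds and $\rho_\ell^+=1-m$. Decreasing $\omega$ enlarges $[\underline\sigma,\bar\sigma]$, so the problem stays in the class. At $\lambda=1/(2-m)$, both conditions hold and the rate is $1-m$. The case where the second condition fails is symmetric. It cannot occur if $m\le1/2$, that is, if $\kappa_f\ge4$.

*Comparison with I-GM.* Let $\psi(z)=(1-z^2)/(1+z^2)$, which exceeds $1-z$ on $(0,1)$. Then $\rho_\ell^+\le\max\{\psi(m),\psi(\lambda)\}$, with equality only if $m=\lambda$. Finally, $\psi(m)=(\kappa_f-1)/(\kappa_f+1)$ and
$$
\psi(\lambda)=\frac1{\cosh2\ell\omega}<(\cosh\omega)^{-2\ell}=(1-1/\kappa_E)^\ell .
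$$
Hence $\rho_\ell^+<\rho_{\rm I\text{-}GM}$ in every case. ∎

## Appendix B. Proof of Theorem 2

We build a chain of subspaces along which each product with $E^\top$ advances one position. Whenever the method requests a gradient, we make the current subspace invariant under the Hessian.

**The chain.** Let $e_1,e_2,\dots$ be the standard basis of the space of square-summable sequences. Define
$$
Be_i=e_i-\tau e_{i+1},\qquad t_j=\sqrt{1-\tau^2}\sum_{i>j}\tau^{i-j-1}e_i\quad(j\ge0).
$$
Then
$$
(1-\tau)\|z\|\le\|Bz\|\le(1+\tau)\|z\|,\qquad Bt_j=\sqrt{1-\tau^2}\,e_{j+1},\qquad\langle t_i,t_j\rangle=\tau^{|i-j|}.
$$
For $i<j$, the vector $t_i-\tau^{j-i}t_j$ lies in $\operatorname{span}\{e_{i+1},\dots,e_j\}$. The following spaces therefore increase with $j$:
$$
\mathcal A_j=\operatorname{span}\{e_1,\dots,e_j\},\qquad \mathcal H_j=\mathcal A_j\oplus\mathbb Rt_j,\qquad\mathcal K_j=\mathcal H_j\times\mathcal A_j .
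$$
The operator $E_0(z_1,z_2)=B(z_1-z_2)/\sqrt{2(1-\tau^2)}$ satisfies
$$
E_0(\mathcal H_j\times\mathcal H_j)\subseteq\mathcal A_{j+1},\qquad E_0^\top\mathcal A_j\subseteq\mathcal K_j. \tag{17}
$$
For any $K$, consider its restriction to $\mathcal X=\mathcal H_K\times\mathcal H_K$. The kernel is the diagonal $\{(z,z)\}$. The nonzero squared singular values lie in $\big[\frac{1-\tau}{1+\tau},\frac{1+\tau}{1-\tau}\big]=[\underline\sigma,\bar\sigma]$.

**The solution for given breakpoints.** Fix integers $0=j_0<\dots<j_h=K$. Put $T_i=t_{j_i}$ and $\chi_i=\tau^{j_i-j_{i-1}}$, and define
$$
\xi_0=\tfrac12\sqrt{1-\theta^2},\qquad \xi_i=\frac{\theta+\chi_i}{1+\theta\chi_i}\,\xi_{i-1}=\rho_{j_i-j_{i-1}}\,\xi_{i-1}.
$$
For $i=1,\dots,h$, let
$$
u_i=\frac{\xi_{i-1}(T_{i-1}-\chi_iT_i)}{1+\theta\chi_i},\qquad
v_i=\frac{\theta\,\xi_{i-1}(T_i-\chi_iT_{i-1})}{1+\theta\chi_i}.
$$
Then $u_i\in\mathcal A_{j_i}\ominus\mathcal A_{j_{i-1}}$ and $v_i\in\mathcal H_{j_i}\ominus\mathcal H_{j_{i-1}}$, where $\ominus$ denotes the relative orthogonal complement. Moreover,
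$$
\|v_i\|=\theta\|u_i\|,\qquad u_i-v_i=\xi_{i-1}T_{i-1}-\xi_iT_i .
$$
Summing the last identity gives two orthogonal decompositions of one vector:
$$
X:=\xi_0t_0+\sum_iv_i=\sum_iu_i+\xi_ht_K. \tag{18}
$$
They imply $\|X\|^2\le\xi_0^2+\theta^2\|X\|^2$, so $\|X\|\le1/2$.

**The Hessian for given breakpoints.** The vectors $z_i=(v_i,u_i)$ and $z_i'=(-v_i,u_i)$ lie in the block $\mathcal K_{j_i}\ominus\mathcal K_{j_{i-1}}$. Since $L=1/m$,
$$
\langle z_i'-mz_i,\ Lz_i-z_i'\rangle=L\big((1-m)^2-(1+m)^2\theta^2\big)\|u_i\|^2=0 .
$$
On this block, define $H=mI+(L-m)\Pi_i$, where $\Pi_i$ is the orthogonal projection onto the span of $z_i'-mz_i$. The two orthogonal vectors above sum to $(L-m)z_i$, so $Hz_i=z_i'$.

The remaining parts of $\mathcal X$ are $\mathcal K_0=\mathbb R(t_0,0)$ and $\mathbb R(0,t_K)$. Set $H=I$ on both. Then $mI\preceq H\preceq LI$, and (18) gives
$$
H(X,X)-2\xi_0(t_0,0)=(-X,X). \tag{19}
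$$
Each $\mathcal K_{j_i}$ is invariant under $H$. The restriction of $H$ to it depends only on $j_0,\dots,j_i$.

**The problem.** Given linear isometries $\Phi:\mathcal X\to\mathbb R^n$ and $\Psi:\mathcal A_{K+1}\to\mathbb R^d$, set $E=\Psi E_0\Phi^\top$ and
$$
f(x)=\tfrac12\|x\|^2+\tfrac12\langle z,(H-I)z\rangle-2\xi_0\langle(t_0,0),z\rangle,\qquad z=\Phi^\top x .
$$
With the constraint $Ex=0$, this problem belongs to $\mathcal Q$. The point $\Phi(X,X)$ is feasible. By (19), its gradient is $\Phi(-X,X)$, which is orthogonal to $\ker E$. Hence
$$
x^\star=\Phi(X,X),\qquad R(0,0)^2=\|x^\star\|^2+\|\nabla f(x^\star)\|^2=4\|X\|^2\le1 .
$$

**The adversary.** We choose the breakpoints, $\Phi$ and $\Psi$ while the method runs. Say that the run is at stage $j$ when $j$ products with $E^\top$ have been made. At this stage, $\Phi$ has been fixed on $\mathcal K_j$ and $\Psi$ on $\mathcal A_{j+1}$. At stage $0$ they are chosen arbitrarily.

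Whenever we extend an isometry, we choose the new image vectors orthogonal to its previous image and to all queries made so far in that space, including the current one. There is room to do so because $n=d=3J+3$. For the final isometries, a primal query $x$ at stage $j$ then satisfies $\Phi^\top x\in\mathcal K_j$, and a dual query $y$ satisfies $\Psi^\top y\in\mathcal A_{j+1}$. Both vectors are already determined when the query is made.

At stage $j$, we answer as follows.

- *Product with $E$.* Return $\Psi E_0\Phi^\top x$, which is determined by (17).
- *Product with $E^\top$.* Extend $\Phi$ to $\mathcal K_{j+1}$ and $\Psi$ to $\mathcal A_{j+2}$. Return $\Phi E_0^\top\Psi^\top y$, which is determined by (17).
- *Gradient call.* Make $j$ a breakpoint if it is not one already. This fixes $H$ on the invariant subspace $\mathcal K_j$, and hence fixes $f(x)$ and $\nabla f(x)$.

Suppose the method stops at stage $K$. Make $K$ the last breakpoint, treat $\hat x$ as a query, and extend $\Phi$ to $(0,t_K)$. All answers agree with the resulting problem, so the deterministic method produces this same run on it.

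The output $\hat x$ is orthogonal to the unit vector $\Phi(0,t_K)$. By (18), the component of $x^\star$ along that vector is $\xi_h$. Let $\ell_0$ count the products with $E^\top$ before the first gradient call. The gaps between breakpoints are the nonzero numbers among $\ell_0,\dots,\ell_N$. Since $\rho_0=1$ and $\rho_{\ell_0}\ge\theta$,
$$
\|\hat x-x^\star\|\ge\xi_h=\xi_0\prod_{i=0}^N\rho_{\ell_i}\ge\theta\xi_0\prod_{i=1}^N\rho_{\ell_i}.\qquad∎
$$

## Appendix C. The trade-off

### Proof of Theorem 3

Let $F(s)=\log\cosh(\nu+s)-\log\cosh(\nu-s)$, so that $r(\ell)=F(\ell\omega)$ at integers. We have $F(0)=0$. For $s\ge0$,
$$
F'(s)=\tanh(\nu+s)+\tanh(\nu-s)>0,\qquad F''(s)=\operatorname{sech}^2(\nu+s)-\operatorname{sech}^2(\nu-s)\le0 .
$$
Hence $r$ is increasing and concave.

*Lower bounds.* If the method makes fewer than $N$ gradient calls, pad the sequence $(\ell_i)$ with zeros. Jensen's inequality gives $\sum_{i=1}^Nr(\ell_i)\le Nr(K/N)$. Theorem 2 then gives the lower bound in (a), which also applies to $\mathcal F\supset\mathcal Q$.

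For the second term in (b), we use Drori and Taylor [5, Cor. 3]. Consider unconstrained $m$-strongly convex, $L$-smooth problems on $\mathbb R^{2N+1}$ with $\|x^\star\|\le1$. Their result states that every deterministic method with $N$ first-order oracle calls has worst-case error $\|\hat x-x^\star\|$ at least $\kappa_f^{-1/4}(1-\kappa_f^{-1/2})^N$. These problems embed in $\mathcal F$ by adding a separate coordinate $s$ with cost $s^2/2$ and constraint $s=0$.

Both lower bounds use only equality constraints.

*Upper bounds.* Let $\ell=\lfloor K/N\rfloor$, $N_2=K-\ell N$ and $N_1=N-N_2$. Starting from $(0,0)$, run $N_1$ iterations of L-GM with parameter $\ell$, skipping this phase if $\ell=0$. Restart from the resulting pair, for which $E^\top y$ is already known, and run $N_2$ iterations with parameter $\ell+1$.

This respects both budgets. By Theorem 1, the error on $\mathcal Q$ is at most a constant times
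$$
\rho_\ell^{N_1}\rho_{\ell+1}^{N_2}=e^{-Nr(K/N)} .
$$

Now let $\kappa_f\ge4$. Then $\rho_j^+=\rho_j$ for $1\le j\le\ell_c$, and $\rho_j^+=1-m$ for $j\ge\ell_c$. If $K/N\le\lfloor\ell_c\rfloor$, the same two-phase bound holds on $\mathcal F$. If $K/N\ge\lceil\ell_c\rceil$, then $N$ iterations with parameter $\lceil\ell_c\rceil$ give error $O((1-m)^N)$. ∎

### Proof of Corollary 4

The minimum defining $\Lambda$ exists because $r$ is bounded. Any run of cost at most $T$ satisfies
$$
\sum_ir(\ell_i)\le\frac1\Lambda\sum_i(p+\ell_i)\le\frac T\Lambda .
$$
Theorem 2 therefore requires $T\ge\Lambda\log\frac1\epsilon-O(1)$. By Theorem 1, L-GM with a minimizing $\ell$ attains this cost on $\mathcal Q$. It also attains it on $\mathcal F$ if $\kappa_f\ge4$ and $\ell\le\ell_c$.

To locate the minimizers, note that $F(s)=2\operatorname{artanh}(m\tanh s)$. By concavity, $G(s)=2ms/F(s)$ is nondecreasing, and
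$$
G(s)=1+\tfrac13(1-m^2)s^2+O(s^4).
$$
The quantity to be minimized is proportional to $(1+p/\ell)\,G(\ell\omega)$. At $\ell=\lceil\omega^{-2/3}\rceil$, it equals $1+O(\omega^{2/3})$ as $\omega\to0$. Both factors are at least one. Hence, for any minimizer, $z=\ell\omega^{2/3}$ stays in a compact subset of $(0,\infty)$.

Uniformly on such sets, the quantity equals
$$
1+\omega^{2/3}\Big(\frac pz+\frac{(1-m^2)z^2}{3}+o(1)\Big).
$$
It follows that $z^3\to3p/(2(1-m^2))$. Since $\omega^{-2}\sim\kappa_E$, this is the stated formula. Finally, $\ell_c$ grows like $\sqrt{\kappa_E}$, so the minimizers lie below $\ell_c$ for large $\kappa_E$. ∎
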